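# Placement Dependent Bounds for Acyclic FAQs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds needed to evaluate a sum-product query (an FAQ over one semiring) when the query, the network and the placement of the relations on the nodes are all fixed. Langberg, Li, Mani Jayaraman and Rudra [PODS 2019] gave tight bounds for worst-case placements, and for one chain of dense matrices on a line. We treat every placement. Our results concern connected acyclic queries of bounded arity, assume that the relation size bound $N$ is at least a fixed polynomial in the sizes of the query and the network, and ignore polylogarithmic factors.

We define a combinatorial parameter $\Phi$ of the query, network and placement. Over every finite field and on every network, randomized protocols need $\tilde\Omega(N\Phi)$ rounds. A protocol that relocates relations and eliminates variables matches this bound on networks of bounded treewidth, on expanders, and, for queries without long induced paths, on all networks. The answer can be polynomially larger than the cut bound. For example, the parity of the size of a path join, whose $k$ relations lie in order on a line, takes $\tilde\Theta(N\sqrt k)$ rounds. The proof combines a direct sum theorem for the completion time of matrix chains with an approximate min-max theorem for relocating data.

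## 1 Introduction

A sum-product query consists of a hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ and a factor $f_e$ for each of its $k$ hyperedges. The factors take values in a commutative semiring, and each is given as a list of at most $N$ nonzero entries. The task is to compute
$$\sum_{\mathbf x}\ \prod_{e\in\mathcal E} f_e(\mathbf x_e).\tag{1}$$
This is the single-semiring case of the FAQ problem [1]. It includes Boolean conjunctive queries (BCQ), join sizes and partition functions.

We evaluate (1) in the synchronous network model of Chattopadhyay et al. [5]. A *placement* $\pi$ stores each factor at a node of a network $G$, and every link carries one tuple per round in each direction. We ask for the optimal number of rounds as a function of $\mathcal H$, $G$ and $\pi$.

### 1.1 Why fixed placements?

Langberg et al. [12] introduced this problem. For queries of bounded arity and degeneracy they determined the cost of the *worst* placement on a given set of players, up to polylogarithmic factors. That placement splits the query across a minimum cut, so a two-party argument suffices.

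A query optimizer, however, is handed one particular placement, which may be far cheaper than the worst one. Cuts then no longer determine the cost, because a node may have to wait for a result computed elsewhere. Langberg et al. proved that waiting is necessary in one case: a vector and a chain of dense matrices stored in order on a line.

In general a protocol can shorten its waits by first moving relations closer together. These moves use bandwidth, and different parts of the query compete for it. A tight bound must resolve this trade-off against arbitrary protocols, including those that code across relations.

### 1.2 Summary of Contributions

We identify two obstructions to fast evaluation. The first is an overloaded cut, measured by a parameter $\mathrm{Cut}$. The second, which we call a *relay*, is a family of long chains in the query that repeatedly cross small cuts and are too heavy to move. Let $\Phi$ be the value of the worst obstruction of either kind. Table 1 gives the resulting bounds.

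| Network | Query | Placement | Rounds |
|---|---|---|---|
| any | acyclic | any | $\tilde\Omega(N\Phi)$ |
| bounded treewidth | acyclic | any | $\tilde\Theta(N\Phi)$ |
| expander or clique | acyclic | any | $\tilde\Theta(N\Phi)$ |
| any | acyclic, induced paths of bounded length | any | $\tilde\Theta(N\cdot\mathrm{Cut})$ |
| line | path | in order | $\tilde\Theta(N\sqrt k)$ |

*Table 1. Consequences of Theorem 2.5 over any finite field. Queries are connected and have bounded arity, and $N$ is polynomially large in the sizes of the query and the network.*

**Upper Bounds.** We show that if neither obstruction is present, then the relations can be relocated cheaply so that variable elimination rarely waits. The protocol works over every commutative semiring.

**Lower Bounds.** We show that a relay delays every protocol. This requires a lower bound for the *sum* of many matrix chains that share a network and may return to the same nodes many times. It holds even when the output is one bit.

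**Limitations.** Our bounds need not match for long queries on networks, such as grids, that have both large treewidth and poor expansion. For the Boolean semiring we prove only the cut term of the lower bound. We do not treat cyclic queries.

## 2 Model and Overview of Results

### 2.1 The Model

**Model 2.1.** The network $G=(V,E)$ is a connected multigraph with $m$ edges, where parallel edges represent capacities. The hypergraph $\mathcal H$ is connected and acyclic. It has $k$ nonempty hyperedges, possibly repeated, each of size at most a constant $r$. Variables have domain $[N]$, and factors have at most $N$ nonzero entries. We assume $N\ge (km)^C$ for a sufficiently large constant $C=C(r)$.

The factor $f_e$ starts at node $\pi(e)$. Nodes that hold factors are *players*, and there are at least two. All nodes know $\mathcal H$, $G$ and $\pi$, share public coins, and compute for free. In a round, each edge carries one *word* in each direction. A word holds a tuple and a semiring element. Over a finite field $\mathbb F$ it is an arbitrary string of $b=\Theta(\log N+\log|\mathbb F|)$ bits. All nodes must output (1), with probability at least $2/3$ on every input.

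The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$. All constants may depend on $r$.

### 2.2 Moving versus Waiting

**Example 2.2.** Store the path query $f_1(x_0,x_1)\cdots f_k(x_{k-1},x_k)$ in order on a line of $k$ nodes. Variable elimination sends only $N$ words over each link, but it uses the links one after another and takes about $kN$ rounds. Instead, gather each block of $g$ consecutive relations at one node, and then pass a vector through the $k/g$ blocks. This takes $O(gN+kN/g)$ rounds, which is $O(N\sqrt k)$ for $g=\sqrt k$.

**Example 2.3.** Now take $p\le n$ paths of length $n$ that share their first variable, and store each in order on the same line of $n$ nodes. Gathering blocks costs $O(pgN)$ rounds. The $p$ vectors then follow one another down the line in $O((p+n/g)N)$ rounds. The best $g$ gives $O(N\sqrt{pn})$. For $1\ll p\ll n$ this exceeds both the cut bound $pN$ and the cost of a single path. A matching lower bound must therefore treat all the paths together.

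### 2.3 Cuts and Relays

For $\emptyset\ne U\subsetneq V$, let $\partial U$ be the set of edges leaving $U$, and let $c(U)=|\partial U|$. Let $\kappa(U)$ count the variables that occur both in a hyperedge placed in $U$ and in one placed outside $U$. Define
$$\mathrm{Cut}=\max_U\ \kappa(U)/c(U).$$
The *primal graph* of $\mathcal H$ joins two variables if some hyperedge contains both.

**Definition 2.4 (Relay).** A relay consists of the following.

1. Pairwise disjoint nonempty node sets $X$ (the *hub*) and $Y_1,\dots,Y_M$ (the *spokes*), and an integer $\lambda\le m$. Each spoke can be separated from the hub by deleting at most $\lambda$ edges.
2. An induced subgraph of the primal graph whose components are $p$ paths. Each path is given a direction, and each edge is *labelled* by a hyperedge containing it.
3. Integers $g_0,g_1\ge1$, and $u\ge1$ edge-disjoint subpaths called *trips*. Each trip contains $g_0$ edges whose labels are placed in the hub and, after them, $g_1$ edges whose labels are placed in a single spoke. It may contain other edges too.

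The *value* of the relay is
$$\min\left\{\frac{u}{p\lambda},\ \frac{ug_0}{c(X)},\ \frac{ug_1}{\sum_i c(Y_i)}\right\}.$$
The parameter $\Phi=\Phi(\mathcal H,G,\pi)$ is the maximum of $\mathrm{Cut}$ and the values of all relays.

In units of $N$ rounds, the first term is the time needed to make the trips of an average path one after another. The other two are the times needed to move the relations out of the hub and out of the spokes.

Let $\mathrm{tw}(G)$ be the treewidth of $G$. Let $\varphi(G)=\min_U c(U)/\min\{\mathrm{vol}(U),\mathrm{vol}(V\setminus U)\}$ be its conductance, where $\mathrm{vol}$ sums degrees. Let $\ell(\mathcal H)$ be the largest number of vertices on an induced path of the primal graph.

**Theorem 2.5.** *In Model 2.1, the following hold for all $\mathcal H$, $G$ and $\pi$.*

*(a) Over every commutative semiring, $\tilde O(\gamma N\Phi)$ rounds suffice, where*
$$\gamma=\min\{\mathrm{tw}(G),\ 1/\varphi(G),\ \ell(\mathcal H)\}.$$

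*(b) Over every finite field, $\tilde\Omega(N\Phi)$ rounds are necessary.*

Over $\mathbb F_2$ the factors are ordinary relations and (1) is the parity of the size of their join. So (b) also applies to exact counting with words of $O(\log N)$ bits.

In Examples 2.2 and 2.3, let the odd blocks form the hub and let each even block be a spoke. Then $\lambda=2$, $u=\Theta(pn/g)$, and the value is $\Theta(\min\{n/g,\ pg\})$. Thus both protocols are optimal over finite fields, up to polylogarithmic factors.

**Remark 2.6.** The theorem extends to factor marginals. Suppose that node $o$ must learn the marginal on a nonempty subset $\mathcal F$ of a hyperedge. Add $\mathcal F$ as a hyperedge placed at $o$, and take $\Phi$ for the enlarged instance. The lower bound applies because $o$ can compute the enlarged query from the marginal. For the upper bound, use $\mathcal F$ as the root in Section 4. The product of the tables delivered to it is the marginal.

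## 3 Preliminaries and Notation

**Query hypergraph.** An acyclic $\mathcal H$ has a *join tree*: a tree on $\mathcal E$ in which the hyperedges containing any given variable form a subtree. In a rooted join tree, the *separator* $\sigma(e)$ of a non-root hyperedge is its intersection with its parent. Call a nonempty variable set *shared across $U$* if it lies in a hyperedge placed in $U$ and in one placed outside $U$.

**Lemma 3.1.** *The primal graph is $r$-colorable, and at most $2^r\kappa(U)$ sets are shared across $U$.*

*Proof.* Order the variables by the depth of their topmost hyperedge in a rooted join tree. The earlier neighbors of a variable all lie in its topmost hyperedge, so greedy coloring uses at most $r$ colors. A shared set is a subset of the topmost hyperedge of its last variable, and $\kappa(U)$ counts that variable. ∎

Since $\mathcal H$ is connected,
$$\mathrm{Cut}\ge 1/c(U)\ge 1/m\quad\text{whenever $U$ separates two players.}\tag{2}$$

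**Lemma 3.2.** *A relay has value at most $\mathrm{Cut}\cdot\min\{u/p,\ g_0,\ g_1\}$. Hence $\Phi\le \mathrm{Cut}\cdot\min\{\sqrt k,\ \ell(\mathcal H)\}$.*

*Proof.* By (2), $\mathrm{Cut}\ge1/\lambda$. Each trip has an interior variable shared across the hub, and one shared across its spoke. So $\kappa(X)\ge u$ and $\sum_i\kappa(Y_i)\ge u$, which gives the first claim. Distinct edges of the induced paths have distinct labels, so $ug_0\le k$. Also $u/p\le\ell(\mathcal H)$. ∎

**Network topology.** A *hierarchy* is a rooted tree of node sets called *clusters*. Its root is $V$, its leaves are the singletons, and every internal cluster is partitioned by two or more children. We identify a node with its leaf, and a non-root cluster with the tree edge to its parent. There are at most $2m$ tree edges. A hierarchy has *quality* $\alpha$ if every multicommodity demand that sends at most $c(U)$ across each non-root cluster $U$ can be routed fractionally in $G$ with congestion $\alpha$.

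**Theorem 3.3** (Räcke [16]; see also [2]). *Every connected graph has a hierarchy of height $O(\log|V|)$ and quality $O(\log^4|V|)$.*

The hierarchy of height one has quality $O(\varphi(G)^{-1}\log|V|)$. Indeed, the demands it permits overload every cut by a factor of at most $1/\varphi(G)$, and the multicommodity flow-cut gap is $O(\log|V|)$ [14].

Finally, a set of words that can be routed fractionally with congestion $z$ can be delivered in $O(z)+\mathrm{poly}(m)$ rounds. The nodes first announce how many words each pair must exchange. They then compute the same flow, decompose it into $\mathrm{poly}(m)$ simple paths, round it, and apply the $O(\text{congestion}+\text{dilation})$ schedule of [13].

## 4 Upper Bound

We cut the query into paths, decide where each relation should go, and then execute the resulting plan.

### 4.1 Strands

A *strand* in a rooted join tree is a downward path $e_1,\dots,e_L$ of non-root hyperedges such that $\sigma(e_j)$ and $\sigma(e_{j+1})$ are incomparable under inclusion for all $j<L$. The next two lemmas are proved in Appendix A.

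**Lemma 4.1.** *For any choice of root, there is a join tree whose other hyperedges are partitioned into strands so that every downward path meets $O(\log k)$ strands.*

Fix such a tree. The *depth* of a strand is the number of strands met on the way to it from the root. A *stage* is the set of strands of one depth. The strands of a stage head disjoint subtrees.

**Lemma 4.2.** *(a) Every strand has length $O(\ell(\mathcal H))$.*

*(b) Suppose a strand has $n$ disjoint intervals, each containing a nonempty "left" group of hyperedges followed by a nonempty "right" group. Then some labelled induced path of the primal graph has $\Omega(n)-O(1)$ edge-disjoint subpaths with the following property. The labels of each subpath include a $4^{-r}$ fraction of some left group, followed by a $4^{-r}$ fraction of some right group. Paths obtained from different strands of a stage are disjoint and non-adjacent.*

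### 4.2 Relocating the Relations

Fix a stage and a hierarchy of height $h=O(\log km)$. Write $[U,W]$ for the set of tree edges between two clusters. A *plan* assigns a cluster $\pi'(e)$ to every hyperedge of the stage. Its *load*, and the *delay* of a strand $e_1,\dots,e_L$, are respectively
$$\max_U\frac{|\{e:U\in[\pi(e),\pi'(e)]\}|}{c(U)}\qquad\text{and}\qquad \sum_{j<L}\ \sum_{U\in[\pi'(e_j),\pi'(e_{j+1})]}\frac1{c(U)}.$$

**Theorem 4.3.** *Some plan has load $\tilde O(\Phi)$ and gives every strand delay $\tilde O(\Phi)$.*

We use duality. Let $\tau=\Phi\cdot(C'\log km)^{C'}$ for a large constant $C'$. Give each tree edge a *price* $w_U$ that is a power of two, with
$$w_U\ge \frac1{2m^2},\qquad \sum_U w_Uc(U)\le4.\tag{3}$$
The price of a plan is $\sum_e\sum_{U\in[\pi(e),\pi'(e)]}w_U$.

Let $\mathrm{pr}(e,S)$ be the total price of the tree path that starts at $\pi(e)$ and ends with the edge $S$. This is the price of moving $e$ just across $S$. For an interval $J$ of a strand, set
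$$\mathrm{in}(J,S)=\sum_{e\in J,\ \pi(e)\in S}\mathrm{pr}(e,S),\qquad \mathrm{out}(J,S)=\sum_{e\in J,\ \pi(e)\notin S}\mathrm{pr}(e,S).$$
The *tension* $\mathrm{ten}(J,S)$ is the smaller of the two. It is monotone in $J$ and vanishes on singletons.

Let $q=\lceil\log_2k\rceil$. The *level* of $S$ is the least $j\ge0$ with $2^j\ge\tau c(S)$, capped at $q$. For a strand $P$ and $j<q$, let $\theta_{P,j}$ be the largest $\theta$ such that $P$ has $2^j$ disjoint intervals, each with tension at least $\theta$ at some cluster of level at most $j$. Put $\theta_{P,j}=0$ if there is no such family. Let
$$\Psi=\sum_P\sum_{j<q}2^j\theta_{P,j}.$$

**Lemma 4.4.** *Some plan has all delays $O(hq\tau)$ and price $O(hq\Psi)$.*

*Proof.* Treat each strand separately and write $\theta_j=\theta_{P,j}$. For $j<q$, cut the strand greedily into maximal intervals whose tensions at all clusters of level at most $j$ are at most $\theta_j$. The union of two consecutive intervals has a tension above $\theta_j$, so there are fewer than $2^{j+1}$ intervals. Let $\mathcal P_j$ be the common refinement of these partitions for $0,\dots,j$, and let $\mathcal P_q$ consist of singletons. Then $|\mathcal P_j|\le2^{j+2}$.

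Let $S$ have level $j$, and let $e\in J\in\mathcal P_j$. We say that $e$ *prefers* the inside of $S$ if $\mathrm{in}(J,S)>\mathrm{out}(J,S)$, and the outside otherwise. To define $\pi'(e)$, start with the whole tree and scan its edges in a fixed order of nondecreasing $c(S)$. Whenever the scanned edge lies in the current subtree, delete it and keep the side that $e$ prefers. One cluster remains at the end, and this is $\pi'(e)$.

*Delay.* Suppose two consecutive hyperedges receive different clusters. Let $S$ be the edge at which their scans first diverge, and let $j$ be its level. Then $S$ has minimum capacity on the path between the two clusters, so this pair contributes at most $2h/c(S)$.

Preferences can differ at $S$ only if $S$ separates players. So (2) gives $\tau c(S)\ge1$, and therefore $1/c(S)\le2\tau/2^j$. The two hyperedges lie in different pieces of $\mathcal P_j$, which happens for at most $2^{j+2}$ pairs. Summing over $j$ gives delay $O(hq\tau)$.

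*Price.* Suppose $e$ moves, and let $S$ be the last edge of its move. This edge is incident to $\pi'(e)$, so it was deleted in the scan of $e$. Thus $e$ prefers the side of $S$ away from $\pi(e)$, and its move costs $\mathrm{pr}(e,S)$. The strand therefore pays at most
$$\sum_S\ \sum_{J\in\mathcal P_{\mathrm{level}(S)}}\mathrm{ten}(J,S).\tag{4}$$

Let $\mathcal S$ be the clusters of one depth in the hierarchy and one level $i$. They are disjoint, so $\mathrm{out}(J,S)\ge\mathrm{in}(J,S')$ for distinct $S,S'\in\mathcal S$. Hence an interval has $\mathrm{in}>\mathrm{out}$ at no more than one member of $\mathcal S$.

Put $\phi_j=\sum_{S\in\mathcal S}\sum_{J\in\mathcal P_j}\mathrm{ten}(J,S)$, so that $\phi_q=0$. Take $i\le j<q$, $J\in\mathcal P_j$ and $S\in\mathcal S$. If no piece $J'\subseteq J$ of $\mathcal P_{j+1}$ has $\mathrm{in}>\mathrm{out}$ at $S$, then
$$\mathrm{ten}(J,S)\le\mathrm{in}(J,S)=\sum_{J'}\mathrm{ten}(J',S).$$
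At most $|\mathcal P_{j+1}|$ pairs $(J,S)$ remain, and each has tension at most $\theta_j$. So $\phi_j\le\phi_{j+1}+2^{j+3}\theta_j$, and $\phi_i\le8\sum_j2^j\theta_j$. The sum (4) consists of at most $h(q+1)$ such terms $\phi_i$. ∎

**Lemma 4.5.** $\Psi\le\tau$.

*Proof.* Suppose $\Psi>\tau$. We construct a relay of value above $\Phi$. Here $\gtrsim$ hides powers of $\log km$ and constants that do not depend on $C'$.

By (3), the positive tensions fall into $O(\log km)$ dyadic ranges. So there are a level $j<q$, a number $\theta>0$, and $p$ strands with $\theta_{P,j}\ge\theta$, such that
$$p2^j\theta\gtrsim\tau.\tag{5}$$
These strands give $p2^j$ disjoint intervals $J$. Each has a cluster $S_J$ with $\mathrm{ten}(J,S_J)\ge\theta$ and $c(S_J)\le2^j/\tau$. Since $S_J$ separates players, (2) gives $2^j\ge\tau/\Phi$.

*Two groups in each interval.* Scan $J$ until one of the sums $\mathrm{in}$ and $\mathrm{out}$ reaches $\theta/2$. The rest of $J$ contains at least $\theta/2$ of the other sum. We obtain an *inner* group placed in $S_J$ and an *outer* group placed outside $S_J$. One precedes the other, and each has $\sum_e\mathrm{pr}(e,S_J)\ge\theta/2$.

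For each $e$ in these groups, choose a most expensive edge $U_e$ on the path defining $\mathrm{pr}(e,S_J)$. Then $\mathrm{pr}(e,S_J)\le2h\,w_{U_e}$. For an outer $e$, this path climbs to the least common ancestor of $\pi(e)$ and $S_J$ and then descends. Record the depth $\delta$ of that ancestor, and whether $U_e$ is on the climbing or the descending part.

By pigeonhole, shrink the inner group to $\gtrsim\theta/\omega_1$ hyperedges with a common price $w_{U_e}=\omega_1$. Shrink the outer group to $\gtrsim\theta/\omega_0$ hyperedges with a common price $\omega_0$ and a common record. Then retain $\gtrsim p2^j$ intervals that agree on $\omega_0$, $\omega_1$, the record, the order of the two groups, and the depth of $S_J$.

*The hub.* Color the clusters of depth $\delta+1$ red or blue, independently and uniformly. Keep $J$ if $S_J$ lies in a blue cluster and at least half of its outer group is placed in red clusters. Shrink its outer group to those hyperedges. No outer hyperedge is placed in the cluster of depth $\delta+1$ that contains $S_J$, so $J$ is kept with probability at least $1/4$. Fix a coloring that keeps at least a quarter of the intervals.

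In the climbing case, let $X$ be the union of the clusters of price $\omega_0$ that lie in red clusters. In the descending case, let $X$ be the complement of the union of the clusters of price $\omega_0$ that lie in blue clusters. In both cases every kept outer group is placed in $X$, and every kept $S_J$ is disjoint from $X$. By (3), $c(X)\le4/\omega_0$.

*The spokes.* For each kept $S=S_J$, let $Y_S$ be the union of the clusters of price $\omega_1$ contained in $S$. The inner group of $J$ is placed in $Y_S$. The distinct sets $S$ are disjoint, so $\sum_Sc(Y_S)\le4/\omega_1$. The cut $\partial S$ separates $Y_S$ from $X$, so we can take $\lambda\le2^j/\tau$.

*The trips.* Apply Lemma 4.2(b) to each strand, and direct the resulting paths so that outer groups come first. The additive loss is $O(p)$ trips. This is negligible for large $C'$, because $2^j\ge\tau/\Phi$. We obtain a relay with at most $p$ paths and
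$$u\gtrsim p2^j,\qquad g_0\gtrsim\theta/\omega_0,\qquad g_1\gtrsim\theta/\omega_1.$$
Its value is $\gtrsim\min\{\tau,\ p2^j\theta\}\gtrsim\tau$ by (5). For large $C'$ this exceeds $\Phi$, a contradiction. ∎

*Proof of Theorem 4.3.* Any nonnegative prices with $\sum_Uw_Uc(U)=1$ can be rounded up to powers of two satisfying (3). By the two lemmas, some plan with all delays $O(hq\tau)$ then has price $O(hq\tau)$. The minimax theorem gives a random plan with these delays in which the expected number of moves across each $U$ is $O(hq\tau)\,c(U)$.

Let $z_{e,U}$ be the probability that this plan puts $e$ in the subtree of $U$. For $\xi\in(1/2,3/4)$, the clusters with $z_{e,U}>\xi$ form a path from the root. Send $e$ to the lowest of them.

If this move uses $U$, then the random plan moves $e$ across $U$ with probability at least $1/4$. So the load is $O(hq\tau)$, even if each strand uses its own $\xi$. For uniform $\xi$, the edge $U$ separates the destinations of $e$ and $e'$ with probability at most $4|z_{e,U}-z_{e',U}|$. This is at most four times the corresponding probability in the random plan. Hence each strand has a choice of $\xi$ with delay $O(hq\tau)$. ∎

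### 4.3 Executing the Plans

From now on let $\tau\ge\Phi$, with $\tau=\tilde O(\Phi)$, bound the load and the delays in every stage.

**The protocol on the hierarchy.** For the moment, regard clusters as processors joined by the tree edges. Process the stages from the deepest upward, as follows.

1. Move each factor $f_e$ of the stage to $\pi'(e)$.
2. On each strand set $t_{L+1}=1$. For $j=L,\dots,1$, compute a table $t_j$ at $\pi'(e_j)$ by summing $f_{e_j}\cdot t_{j+1}$ over the variables of $e_j\setminus\sigma(e_j)$. If $j>1$, send $t_j$ to $\pi'(e_{j-1})$.
3. Return each $t_1$ to $\pi(e_1)$.
4. Group the strands by the set $\sigma(e_1)$. For each group, choose the parent $e^*$ of the top of one of its strands. Send the tables of the group up the hierarchy, multiplying them where they meet, to the least common ancestor of their leaves and $\pi(e^*)$. Send the product down to $\pi(e^*)$ and multiply it into $f_{e^*}$.

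By distributivity, this removes the stage and preserves (1). Every table has at most $N$ nonzero entries. When only the root is left, its holder sums its factor and broadcasts the answer.

In one stage, $O(\tau c(U))$ tables cross the edge $U$. For steps 1 and 3 this is the load bound. In step 2, $t_{j+1}$ crosses $U$ only if $e_j$ or $e_{j+1}$ moved across $U$, or if $\sigma(e_{j+1})$ is shared across $U$. These separators are distinct, because $e_j$ is the topmost hyperedge containing $\sigma(e_{j+1})$. So Lemma 3.1 bounds their number. In step 4, at most two tables cross $U$ for each set shared across $U$.

**Portals.** For an internal cluster $U$, let $C(U)=\sum_{U'}c(U')$, summed over its children. Thus $C(U)\le2m$, and $C(U)\ge c(U)$ unless $U$ is the root. Following [16], define a distribution $\rho_U$ on $U$ by letting $C(U)\rho_U(a)$ be the number of edges at $a$ that leave the child containing $a$. For every cluster $W\subsetneq U$,
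$$C(U)\rho_U(W)\le c(W).\tag{6}$$
Below, every endpoint of a demand *acts for* a cluster that contains it. The two endpoints act for equal or adjacent clusters.

**Lemma 4.6.** *Suppose the demand along each tree edge $U$ is at most $zc(U)$. Suppose also that each node $a$ acts for each internal cluster $U$ in at most $zC(U)\rho_U(a)$ units of demand. Then the demands can be routed with congestion $(h+1)\alpha z$.*

*Proof.* A demand crossing a cluster $W$ either runs along the tree edge $W$, or has an endpoint in $W$ that acts for a strict ancestor of $W$. By (6), such demands total at most $(h+1)zc(W)$. ∎

**The schedule.** A transfer over the edge $U$ is a *job* on the resource $U$, with *rate* $c(U)$. In the second simulation below, an elimination at an internal cluster $U$ consists of three further jobs, on a separate resource of rate $C(U)$. At most $2\tau C(U)$ hyperedges are moved to $U$. So every resource of rate $R$ has $O(\tau R)$ jobs.

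Steps 1, 3 and 4 split into $O(h)$ batches of independent jobs. In step 2 each strand is a sequence of jobs. Let $\tau'\ge\tau$ bound $\sum1/R$ over each sequence. We treat an independent job as a sequence of length one, for which $1/R=O(\tau)$.

Cut a job of rate $R$ into $\lceil2m/R\rceil$ equal slices and run them in consecutive *slots*. As in [13], start each sequence after an independent uniform delay of at most $\lceil\tau m\rceil$ slots. In any slot a resource has $O(1)$ active slices in expectation. By Chernoff's bound, some choice of delays makes this number $O(\log km)$ for all resources and slots. A stage thus takes $\tilde O(\tau'm)$ slots, and a resource of rate $R$ moves $\tilde O(RN/m)$ words per slot.

Additive $\mathrm{poly}(m)$ costs per slot, including those of rounding the slices, are dominated by $N/m$.

*Proof of Theorem 2.5(a).* We simulate the clusters in one of two ways.

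*Simulation by single nodes.* Use the hierarchy of Theorem 3.3, and let $t=\mathrm{tw}(G)$. By Lemma 4.6, the product demands $C(U)\rho_U(a)\rho_U(a')$, for all internal $U$ together, can be routed with congestion $\tilde O(1)$.

For each such $U$, some set of at most $t+1$ nodes leaves, when deleted, only components of $\rho_U$-mass at most $1/2$. At least half of the flow of $U$ meets this set. So some node $v_U$ lies on flow paths of total weight at least $C(U)/(2t+2)$. Truncate these paths at $v_U$ and rescale them. This gives a flow of value $C(U)$ into $v_U$ from a distribution $\rho'_U\le(2t+2)\rho_U$. Together these flows have congestion $\tilde O(t)$. For a leaf, let $v_U$ be its node and $\rho'_U$ the point mass there.

For each tree edge $U$, add a product demand of value $c(U)$ between $\rho'_U$ and $\rho'_{\mathrm{parent}(U)}$. Lemma 4.6 routes these demands with congestion $\tilde O(t)$. Concatenating the flows, we can send $c(U)$ units between $v_U$ and $v_{\mathrm{parent}(U)}$, for all $U$ at once, with congestion $\tilde O(t)$.

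Now let $v_U$ play the cluster $U$. Eliminations are local, so $\tau'=O(\tau)$, and a slot takes $\tilde O(tN/m)$ rounds. The $O(\log k)$ stages take $\tilde O(tN\Phi)$ rounds.

*Simulation by hashing.* For each internal $U$, take a public random function $H_U$ that maps every partial assignment independently to a node drawn from $\rho_U$. A table at $U$ stores its entry for the tuple $\mathbf x$ at $H_U(\mathbf x)$. Products of tables on the same variables are then local.

An elimination takes three jobs. Each node requests the entries of $t_{j+1}$ that it needs, once per distinct tuple. It receives the replies. It then sends one partial sum for each distinct tuple on $\sigma(e_j)$ to the node responsible for that tuple.

In each job, the number of words in which a node $a$ acts for $U$ is bounded by a constant number of sums of independent random variables. Each sum has mean at most $N\rho_U(a)$. Each term is at most $|V|$, because a tuple receives at most one word from every node. Nonzero values of $\rho_U$ are at least $1/(2m)$. By Chernoff's bound, all these numbers are $O(N\rho_U(a))$ with probability at least $0.9$. We abort otherwise.

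Slice a job by dividing the words between each pair of nodes evenly. Lemma 4.6 then applies to every slot with $z=\tilde O(N/m)$, so the protocol takes $\tilde O(\alpha\tau'N)$ rounds.

The eliminations at one internal cluster add $O(\tau)$ to $\sum 1/R$ for a strand. With the hierarchy of height one, we get $\tau'=O(\tau)$ and $\alpha=\tilde O(1/\varphi(G))$. With the hierarchy of Theorem 3.3, we get $\alpha=\tilde O(1)$, and $\tau'=O(\ell(\mathcal H)\tau)$ by Lemma 4.2(a). This gives the other two bounds. ∎

## 5 Lower Bound

### 5.1 Embedding Sums

Let $F$ be an induced subgraph of the primal graph whose components are paths, possibly single vertices. Every hyperedge meets $F$ in nothing, one vertex, or one edge. Fix $n'\le N/2$.

Let each variable range over pairs $(P,a)$, where $P$ is a component of $F$. We take $a\in[n']$ if the variable lies on $P$, and $a=0$ otherwise. Let every factor vanish unless all its variables name the same $P$. Since $\mathcal H$ is connected, (1) becomes a sum with one term for each $P$.

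For fixed $P$, a factor is a scalar, a vector or a matrix, according to how its hyperedge meets $P$. Set all scalars to $1$ and, by default, all vectors to the all-ones vector. There are at most $rk\le N/2$ components. So the domains and factors have size at most $N$, provided that each matrix has at most $N/2$ nonzero entries.

**Lemma 5.1.** *Over a finite field or the Boolean semiring, $\tilde\Omega(N\cdot\mathrm{Cut})$ rounds are necessary.*

*Proof.* Fix $U$. By Lemma 3.1, we can let $F$ consist of at least $\kappa(U)/r$ pairwise non-adjacent variables shared across $U$. For each of them, put an input vector of length $\lfloor N/2\rfloor$ in one hyperedge on each side of the cut.

Then (1) is an inner product of length $\Omega(\kappa(U)N)$ between the two sides. Over $\mathbb F$ it requires $\Omega(\kappa(U)N\log|\mathbb F|)$ bits, by the standard discrepancy bound [6]. Over the Boolean semiring it is set intersection, which requires $\Omega(\kappa(U)N)$ bits [11]. Only $2c(U)$ words cross the cut in a round. ∎

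With Theorem 2.5(a) and Lemma 3.2, this shows that BCQ in Model 2.1 takes $\tilde\Theta(N\cdot\mathrm{Cut})$ rounds whenever $\ell(\mathcal H)=\tilde O(1)$, on every network and for every placement.

### 5.2 From Relays to Matrix Chains

A run of about $d$ sparse relations can represent a dense $d\times d$ matrix over a large extension field. For $d$ dividing $s$, identify $\mathbb F^s$ with $\mathbb K^d$, where $\mathbb K$ is the extension of $\mathbb F$ of degree $s/d$, written in a polynomial basis.

**Lemma 5.2.** *There are $n'=\tilde O(s)$ and a sequence of $\tilde O(d)$ subsets of $[n']^2$, called patterns, each of size $\tilde O(s)$, with the following property. Every $\mathbb K$-linear map on $\mathbb F^s$, padded with zeros to dimension $n'$, is a product of matrices over $\mathbb F$ supported on these patterns.*

*Proof.* Over any field, polynomials of degree $\nu$ can be multiplied by a bilinear circuit of size $\nu\,\mathrm{polylog}\,\nu$ and polylogarithmic depth [4]. Reduction modulo a fixed polynomial takes two more multiplications by fixed polynomials. So multiplication by $a\in\mathbb K$ has a linear circuit of size $\tilde O(s/d)$ and depth $\tilde O(1)$, in which only the coefficients depend on $a$.

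Keep the input $x\in\mathbb K^d$, an accumulator in $\mathbb K^d$, and a workspace of size $\tilde O(s)$. In pass $j=1,\dots,d$, add $A_{i,i+j}x_{i+j}$ to coordinate $i$ of the accumulator, for all $i$ in parallel, with indices modulo $d$. A pass has $\tilde O(1)$ layers, and each layer is a matrix on a fixed pattern of size $\tilde O(s)$. The first and last layers initialize and read the accumulator. ∎

**Problem 5.3 (Sum of chains).** A hub, spokes and $\lambda$ are given as in Definition 2.4. For $\beta\in\{0,1\}$, identify $\mathbb F^s$ with $\mathbb K_\beta^{d_\beta}$. A *hub matrix* is a $\mathbb K_0$-linear map known to all nodes of the hub. A *spoke matrix* is a $\mathbb K_1$-linear map known to all nodes of one prescribed spoke.

A trip is a hub matrix followed by a spoke matrix. There are $u$ trips, arranged in chains of at least $t$ trips each. The goal is to compute the sum, over all chains $A_1,\dots,A_{2n}$, of the top left entry of $A_{2n}\cdots A_1$, viewed as a matrix over $\mathbb F$. The length $n$ may vary between chains. Put $Q=|\mathbb F|^s$.

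**Theorem 5.4.** *There is an absolute constant $C_0$ with the following property. Let $d_0,d_1\ge2^{17}$ be powers of two dividing $s$. Let $t\ge100$, $s\ge C_0u\max\{d_0,d_1\}$ and $\log_2Q\ge24b\lambda$. A deterministic protocol that solves Problem 5.3 with error at most $1/(100u)$, on independent uniform matrices, takes*
$$\Omega\left(\frac{\log_2 Q}{b}\cdot\min\left\{\frac t\lambda,\ \frac{ud_0}{c(X)},\ \frac{ud_1}{\sum_ic(Y_i)}\right\}\right)\tag{7}$$
*rounds.*

We prove this theorem in Section 6.

*Proof of Theorem 2.5(b).* By Lemma 5.1, it remains to treat a relay. By Lemma 3.2, we may assume that $u/p$, $g_0$ and $g_1$ exceed a sufficiently large power of $\log N$. Discard the paths with fewer than $t=u/(2p)$ trips. At least half of the trips remain.

Choose powers of two $s=\tilde\Omega(N)$ and $d_\beta=\tilde\Omega(g_\beta)$, with $2^{17}\le d_\beta\le g_\beta$. Choose them so that Lemma 5.2 uses at most $g_\beta$ patterns, each of size at most $N/2$, in a common dimension $n'\le N/2$.

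Apply the embedding of Section 5.1 to the remaining paths. In each trip, give the factors of the hub matrix to labels placed in the hub. Give the factors of the spoke matrix to labels placed in the spoke. All other labels hold the identity matrix, with the diagonal as their pattern. A hyperedge that contains a path edge, but is not its label, holds the indicator of that edge's pattern. On each path, zero all but the first column of the first matrix and all but the first row of the last.

The players build these factors without communication, and (1) equals the answer to Problem 5.3. Repeat a protocol for (1) $O(\log k)$ times, take the plurality answer, and fix the coins. The other hypotheses of Theorem 5.4 hold because $u,d_\beta\le k$, $\lambda\le m$ and $N\ge(km)^C$. Finally, $(\log_2 Q)/b=\tilde\Omega(N)$. ∎

## 6 Sums of Matrix Chains

The proof of Theorem 5.4 has three parts. First, a short protocol leaves most matrices of some chain nearly unknown outside their holders. Second, to account for such a matrix in the middle of that chain, the protocol must narrow one of the two adjacent vectors down to a short list. Third, a short list for one vector implies a short list for the preceding vector, and each trip moves the time of this list earlier. Going back along the chain gives a list before any communication has taken place, which is impossible.

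### 6.1 Background

Let $\mathbb K^d$ be either of the two identifications. It has $Q$ vectors and $Q^d$ matrices. Every $\mathbb F$-linear functional on it has the form $y\mapsto\mathrm{Tr}(z^{\mathsf T}y)$, and a matrix acts on functionals by its transpose. Our arguments are therefore symmetric between vectors and functionals. We write $zAy\in\mathbb F$ for the functional $z$ applied to $Ay$, and fix a nontrivial additive character $\psi$ of $\mathbb F$.

Let $\mu$ be a measure on matrices, of total mass at most $1$, with $\mu(A)\le Q^{-0.99d}$ for all $A$. Call a vector $y$ *leaky* if $\mu\{A:Ay\in L\}>Q^{-1/8}$ for some set $L$ of size at most $Q^{3/4}$. Call a pair $(z,y)$ *biased* if $|\sum_A\mu(A)\psi(zAy)|>Q^{-1/8}$.

**Lemma 6.1.** *Let $16\mid d$ and $Q\ge2^{300}$. Then at most $Q^{1/2}$ vectors are leaky, and at most $Q^{4/3}$ pairs are biased.*

*Proof.* For any function $f$ on matrices and any $\nu\ge1$, Hölder's inequality gives
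$$\Big(\sum_A\mu(A)|f(A)|\Big)^\nu\le Q^{0.01d}\ \mathbb E|f(A)|^\nu,\tag{8}$$
where the expectation is over uniform $A$.

Suppose the set $B$ of leaky vectors has size above $Q^{1/2}$. Choose a witness $L_y$ for each, and let $f(A)=\Pr_{y\in B}[Ay\in L_y]$. Take $\nu=d/4$ and sample $\nu$ vectors from $B$, one at a time. Each lies in the $\mathbb K$-span of the earlier ones with probability at most $Q^{1/4}/|B|$. Otherwise its image is uniform given the earlier images. Thus $\mathbb Ef^\nu\le(2Q^{-1/4})^\nu$. Now (8) gives $Q^{-1/8}\le2Q^{0.04-1/4}$, which is false.

Next let $B$ be the set of biased pairs. Let $f(A)$ be the average of $\psi(zAy)$ over $B$, with each term multiplied by a unit complex number so that $\sum_A\mu(A)f(A)>Q^{-1/8}$. Take the even integer $\nu=d/8$. By orthogonality, $\mathbb E|f|^\nu$ is at most the probability that $\nu$ samples from $B$ satisfy $\sum_j(-1)^jz_jy_j^{\mathsf T}=0$.

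This equation forces the ranks of the $d\times\nu$ matrices $(z_j)$ and $(y_j)$ to sum to at most $\nu$. At most $|\mathbb K|^{a(d+\nu)}=Q^{9a/8}$ such matrices have rank at most $a$. So the equation has at most $(\nu+1)Q^{9\nu/8}$ solutions, and $\mathbb E|f|^\nu\le(2Q^{9/8}/|B|)^\nu$. By (8), $|B|\le2Q^{9/8+1/8+0.08}\le Q^{4/3}$. ∎

For an input matrix $A$ and a random variable $D$, call $A$ *light given $D$* if the conditional probability of its actual value is at most $Q^{-0.99d}$. Let $\mu_D$ be the conditional distribution of $A$ restricted to light values, without normalization. Lemma 6.1 applies to $\mu_D$.

We also use the *rectangle property*. Let $W$ be the hub or a spoke. Condition on a conjunction of events that each concern one matrix, and on the messages crossing $\partial W$ up to some round. Then the matrices of $W$ are independent of the others, because consistency with these messages is a separate condition on each side. Moreover, these messages and the matrices outside $W$ determine all messages up to that round that are not internal to $W$.

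### 6.2 Most Matrices Stay Hidden

Suppose a protocol as in Theorem 5.4 takes $T$ rounds, where $T$ is at most $\varepsilon=10^{-5}$ times the expression inside (7).

In a chain $A_1,\dots,A_{2n}$, let $y_0$ be the first unit vector and let $z_{2n+1}$ be the first coordinate functional. Put $y_i=A_iy_{i-1}$ and $z_i=z_{i+1}A_i$. For every $i$, the chain contributes $z_{i+1}A_iy_{i-1}$ to the answer. We call the $y_i$ and $z_i$ the *values* of the chain. Fixing a prefix of the $y_i$, or a suffix of the $z_i$, is a conjunction of events that each concern one matrix.

Let $\mathbf V$ be the values of all chains. It has at most $Q^{4u}$ possibilities. Let $\Pi_0$ be all messages crossing $\partial X$, and let $\Pi_1$ be all messages crossing any $\partial Y_i$. Then $\Pi_\beta$ has at most $Q^{2\varepsilon ud_\beta}$ possibilities.

For a set $I$ of trips, let $A_I$ denote their matrices. Call the trips outside $I$, and their matrices, *live*. Hub matrices have type $0$ and spoke matrices have type $1$. A live matrix of type $\beta$ is *$I$-exposed* if the conditional probability of its actual value, given $(\Pi_\beta,\mathbf V,A_I)$, exceeds $Q^{-0.995d_\beta}$. In this definition $I$ is a fixed set.

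If $D$ is a function of $(\Pi_\beta,\mathbf V,A_I)$, then a live matrix $A$ of type $\beta$ satisfies
$$\Pr[A\text{ is not $I$-exposed and not light given }D]\le Q^{-0.005d_\beta}\le Q^{-1}.\tag{9}$$
Indeed, fixing $(\Pi_\beta,\mathbf V,A_I)$ fixes $D$, and fewer than $Q^{0.99d_\beta}$ values are not light.

**Lemma 6.2.** *With probability at least $1-2/Q$, there is a set $I$ of fewer than $u/20$ trips such that no live matrix is $I$-exposed.*

*Proof.* Start with $I=\emptyset$. While some live matrix is $I$-exposed, blame the first such matrix and add its trip to $I$.

Suppose at least $u/40$ matrices of type $\beta$ are blamed. Describe the input by giving $\Pi_\beta$, $\mathbf V$, and the sequence of blamed positions. This sequence has at most $(2u+1)^u\le Q^u$ possibilities. Then list the matrices in the order in which their trips were added, followed by the rest. Given what precedes it, each blamed matrix of type $\beta$ has fewer than $Q^{0.995d_\beta}$ possible values. So the fraction of such inputs is at most
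$$Q^{2\varepsilon ud_\beta+5u-ud_\beta/8000}\le Q^{-1}.$$
Sum this bound over the two types. ∎

### 6.3 A Correct Protocol Lists a Vector

Let $A_i$ be a spoke matrix that is not the last matrix of its chain, and let $Y$ be its spoke. Let $C_i$ consist of

- all values of the other chains;
- $y_0,\dots,y_{i-2}$ and $z_{i+2},\dots,z_{2n+1}$;
- all messages crossing $\partial Y$.

This is a function of $(\Pi_1,\mathbf V)$. Let $B(C_i)$ be the set of biased pairs for the measure $\mu_{C_i}$ of $A_i$.

**Lemma 6.3.** *With probability at least $0.97$, every such $A_i$ that is light given $C_i$ satisfies $(z_{i+1},y_{i-1})\in B(C_i)$.*

*Proof.* Fix $i$, and condition on $C_i$ and on the matrices outside $Y$. The hub matrices $A_{i-1}$ and $A_{i+1}$ are now fixed, hence so are $y_{i-1}$ and $z_{i+1}$. So are the contributions of the other chains and the output of a given hub node. That output is therefore correct exactly when $z_{i+1}A_iy_{i-1}$ takes one particular value.

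By the rectangle property, $A_i$ still has its distribution given $C_i$. If the pair is not biased, then
$$\mu_{C_i}(\text{correct})-\mu_{C_i}(\text{wrong})\le Q^{-1/8}.$$
So the probability that $A_i$ is light and the pair is not biased is at most $2/(100u)+Q^{-1/8}$. Sum over the at most $u$ choices of $A_i$. ∎

### 6.4 Listing a Vector Takes Time

Let $\mathcal G_I$ be the event that all matrices are invertible and no live matrix is $I$-exposed. Call a spoke matrix $A_i$ a *pivot* for $I$ if $A_{i-1},A_i,A_{i+1}$ are live and its chain has at least $t/4$ live trips on each side of the trip of $A_i$.

**Lemma 6.4.** *Fix $I$ and a pivot $A_i$. Let $L$ be a set of at most $Q^{2/3}$ vectors determined by $(C_i,z_{i+1})$. Then*
$$\Pr[\mathcal G_I\text{ and }y_{i-1}\in L]=O(uQ^{-1/8}).$$
*The same holds with $y_{i-1}$ and $z_{i+1}$ exchanged.*

*Proof.* Let $a_0<\dots<a_\nu=i$ be the live positions of the chain up to $i$. Let $W_j$ be the hub or spoke that holds $A_{a_j}$, and let $x_j=y_{a_j-1}$ be the vector entering this matrix. The sets $W_j$ alternate between the hub and spokes.

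Put $\Delta=\lfloor\log_2Q/(24b\lambda)\rfloor$ and $T_\nu=T$. Let $T_j=T_{j+1}-\Delta$ if $W_{j+1}$ is a spoke, and $T_j=T_{j+1}$ otherwise. Then $T_1\le T-\Delta t/4\le0$.

For $1\le j\le\nu$, let $D_j$ consist of

- $A_I$, all values of the other chains, and $z_{i+1},\dots,z_{2n+1}$;
- the vectors $y_0,y_1,\dots$ up to and including $x_{j-1}$;
- the messages crossing $\partial W_j$ through round $T_j$ (none if $T_j\le0$).

Both (9) and the rectangle property apply to $A_{a_j}$ and $D_j$. Since $x_{\nu-1}=y_{i-2}$, the variable $D_\nu$ determines $L$. Set $L_\nu=L$. For $1\le j<\nu$, let $L_j$ be the set of leaky vectors for the measure $\mu_{D_j}$ of $A_{a_j}$. Every $L_j$ is determined by $D_j$ and has size at most $Q^{2/3}$. We claim that for $1\le j<\nu$,
$$\Pr[\mathcal G_I,\ x_{j+1}\in L_{j+1},\ x_j\notin L_j]\le Q^{-1/8}+Q^{-1}.\tag{10}$$

Condition on $D_j$ and on the matrices outside $W_j$. These include $A_{a_{j-1}}$, so all vectors up to $x_j$ are fixed. The only part of $D_{j+1}$ that may still be undetermined is its messages.

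If $W_{j+1}$ is the hub, then $T_{j+1}=T_j$, and these messages are fixed as well. Otherwise $W_j=X$. Choose $S\supseteq W_{j+1}$ disjoint from $X$ with $c(S)\le\lambda$. The inputs of the nodes in $S$ are fixed, and so are the messages crossing $\partial S$ through round $T_j$. The next $\Delta$ rounds on $\partial S$ have at most $2^{2b\lambda\Delta}\le Q^{1/12}$ possibilities. Each possibility determines everything sent or received in $S$ through round $T_{j+1}$.

In both cases, the union $L'$ of the possible sets $L_{j+1}$ has size at most $Q^{3/4}$. We have $x_{j+1}=KA_{a_j}x_j$, where $K$ is a fixed product of matrices from $A_I$. The event $\mathcal G_I$ requires $K$ to be invertible. If $x_j$ is not leaky, the rectangle property shows that the probability that $A_{a_j}$ is light and $A_{a_j}x_j\in K^{-1}L'$ is at most $Q^{-1/8}$. Together with (9), this proves (10).

Finally, $D_1$ contains no messages and is independent of $A_{a_0}$. If the matrices of $A_I$ are invertible, then $x_0\ne0$ and $x_1$ is uniform given $D_1$. Hence $\Pr[\mathcal G_I,\ x_1\in L_1]\le Q^{-1/3}$. Adding (10) over all $j$ proves the first statement.

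For the second statement, reverse the chain and transpose its matrices. The argument did not use which type of matrix comes first. ∎

*Proof of Theorem 5.4.* A uniform matrix over $\mathbb K$ is singular with probability at most $2/|\mathbb K|$, and $|\mathbb K_\beta|\ge2^{C_0u}$. So for large $C_0$, the following all hold with probability at least $0.9$.

- The event $\mathcal G_I$ holds for some $I$ with $|I|<u/20$, by Lemma 6.2.
- The conclusion of Lemma 6.3 holds.
- For every $I$, each pivot $A_i$ that is not $I$-exposed is light given $C_i$. This follows from (9) and a union bound over at most $2^uu$ choices.

Take such an input and such a set $I$. Some chain, with $n\ge t$ trips, has fewer than $n/20$ trips in $I$. Its middle third contains two consecutive live trips. The spoke matrix $A_i$ of the first of them is a pivot. It is light given $C_i$, so $(z_{i+1},y_{i-1})\in B(C_i)$.

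By Lemma 6.1, $|B(C_i)|\le Q^{4/3}$. So at most $Q^{2/3}$ functionals occur in more than $Q^{2/3}$ of these pairs, and $C_i$ determines them. Either $z_{i+1}$ is one of these functionals, or $y_{i-1}$ is one of the at most $Q^{2/3}$ partners of $z_{i+1}$.

By Lemma 6.4, the probability that $\mathcal G_I$ and one of these alternatives hold, for any $I$ and any pivot, is at most $2^uu\cdot O(uQ^{-1/8})$. This is less than $0.9$ for large $C_0$, a contradiction. ∎

## 7 Related Work

**Queries on networks.** The closest work is that of Langberg et al. [12]. Their matrix chain bound is the source of the idea of following a high-entropy vector through time. It concerns one chain on a line, visits each node once, and has a vector as its output. Its parameters ensure that no matrix can be revealed in the available time. In Theorem 5.4 the protocol may choose which matrices to reveal, and may reveal entire chains.

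Hu, Koutris and Blanas [10] give algorithms for set intersection, Cartesian product and sorting on tree networks that are optimal or nearly optimal for each initial data distribution. Yang [18] computes bandwidth-optimal placements of prescribed computation graphs in a fluid model, where the operations act on independent slices and can be pipelined. Our protocol is a distributed form of Yannakakis's algorithm [19].

**Bounds beyond cuts.** Timed graphs [5] and moving cuts [9] capture the delay caused by distance in the network. Distances are negligible in our regime, and the delay measured by a relay comes from dependencies in the computation. Circuit simulations [5, 7] are a known obstacle to strong lower bounds on well-connected networks.

**Techniques.** Conditioning on earlier values of a chain follows the pointer chasing argument of Nisan and Wigderson [15]. Removing exposed matrices adapts the restoration of blockwise density in Göös et al. [8]. Lemma 6.1 is a moment argument of the kind used for extraction with limited independence [17]. The random coloring in Appendix A is the usual argument for set-pair inequalities in the style of Bollobás [3].

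## 8 Future Work

- Determine the complexity when $\gamma$ is large. A path query on a grid is the first open case.
- Decide whether relays delay Boolean queries. For Example 2.2, our Boolean bounds are $\tilde\Omega(N)$ and $O(N\sqrt k)$.
- Extend the characterization to cyclic queries, starting with tree networks.
- Remove the assumption that $N$ is polynomially large. Network distances must then enter the bound.

## A Missing Details in Section 4

### A.1 Proof of Lemma 4.1

Take a join tree with the chosen root and partition it into heavy paths. A downward path meets $O(\log k)$ of them. We rewire each heavy path into a tree on the same hyperedges and with the same top, in which a downward path meets $O(r)$ strands. All other edges stay in place.

Let the path be $e_1,\dots,e_L$. Call $(a,a')$, with $a<a'$, a *jump* if $e_a\cap e_{a'}=e_i\cap e_{i+1}$ for some $a\le i<a'$. Take a shortest sequence of jumps from $1$ to $L$. Consecutive jumps $(a,a')$ and $(a',a'')$ have incomparable intersections. Otherwise $e_a\cap e_{a''}=e_a\cap e_{a'}\cap e_{a''}$ would equal the smaller of the two, and $(a,a'')$ would be a jump.

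Consider a jump $(a,a')$ in the sequence and put $Z=e_a\cap e_{a'}$. All of $e_a,\dots,e_{a'}$ contain $Z$. Delete the edges of this subpath whose ends intersect in exactly $Z$. The subpath falls into at least two pieces. Join $e_a$ to $e_{a'}$ and to one end of each middle piece. The result is still a join tree: variables outside $Z$ used none of the deleted edges, and the hyperedges of the subpath remain connected.

After this is done for all jumps, their endpoints form a downward path from $e_1$. Without $e_1$, this path is a strand. Make $e_1$ a strand by itself, unless it is the root.

The remaining hyperedges form paths hanging from the jump endpoints. In each of these paths, consecutive hyperedges intersect in a strict superset of the corresponding $Z$. So the minimum size of such an intersection has increased. Recursing on these paths therefore ends within $r+1$ levels, and each level adds at most two strands to a downward path. ∎

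### A.2 Proof of Lemma 4.2

Let the strand be $e_1,\dots,e_L$. Let $e_0$ be the parent of $e_1$, and put $e_{L+1}=\emptyset$. For $1\le i<j\le L$, write $i\prec j$ if every $\sigma(e_l)$ with $i<l\le j$ contains a *witness*: a variable in neither $e_{i-1}$ nor $e_{j+1}$. Every variable occupies an interval of the sequence $e_0,\dots,e_L$, so $\prec$ is transitive.

**Claim.** *From any family of disjoint intervals of $[L]$, one can select at least a $4^{-r}$ fraction so that $\max J\prec\min J'$ whenever a selected $J$ precedes a selected $J'$.*

For $2\le l\le L$, the strand property gives variables $v_l,v'_l\in\sigma(e_l)$ with $v_l\notin e_{l+1}$ and $v'_l\notin e_{l-2}$. The $v_l$ are distinct, since $v_l$ last occurs in $e_l$. Likewise the $v'_l$ are distinct. Hence the sets
$$F_i=\{l>i:v_l\in e_{i-1}\},\qquad B_j=\{2\le l\le j:v'_l\in e_{j+1}\}$$
have size at most $r$. If $i<j$ and $F_i\cap B_j=\emptyset$, then $i\prec j$, because for each $l\in(i,j]$ one of $v_l$ and $v'_l$ is a witness.

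Color the indices red or blue at random. Select $J$ if $F_{\max J}$ is all red and $B_{\min J}$ is all blue. These two sets are disjoint, so $J$ is selected with probability at least $4^{-r}$. This proves the claim.

**From chains to induced paths.** Let $i_1\prec\dots\prec i_\nu$. For $a<\nu$, let $\Xi_a$ consist of one witness of $i_a\prec i_{a+1}$ for each relevant separator. It is connected in the primal graph, because witnesses for consecutive separators share a hyperedge. Each of its variables occurs in two consecutive hyperedges of the strand, and only at positions in $[i_a,i_{a+1}]$. So the sets $\Xi_a$ are disjoint.

If two variables of the strand lie in a common hyperedge, they both lie in the strand hyperedge nearest to it in the join tree. Hence only consecutive sets $\Xi_{a-1},\Xi_a$ are adjacent, and all edges between them lie in $e_{i_a}$. Such an edge exists, since both sets meet $e_{i_a}$.

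A shortest path from $\Xi_1$ to $\Xi_{\nu-1}$ within $\bigcup_a\Xi_a$ is therefore induced. It has edges that can be labelled $e_{i_2},\dots,e_{i_{\nu-1}}$, in this order. Label its other edges arbitrarily. Its variables avoid $e_0$, so they occur only in the subtree of $e_1$. Paths from different strands of a stage are thus disjoint and non-adjacent.

**Part (a).** Apply the claim to all singletons. This gives a chain of length at least $4^{-r}L$, so $L=O(\ell(\mathcal H))$.

**Part (b).** Apply the claim to the singletons of each group, thinning the group to a chain with at least a $4^{-r}$ fraction of its size. Call the thinned groups $\Lambda_1,R_1,\Lambda_2,R_2,\dots$, where the $\Lambda_a$ are the left groups.

Split the disjoint intervals $[\min R_a,\max\Lambda_{a+1}]$ into consecutive blocks of $4^r+1$. In each block the claim selects two of them, with indices $a<a'$. Then $\max\Lambda_{a+1}\prec\min R_{a'}$, so $\Lambda_{a+1}\cup R_{a'}$ is a chain. This gives $\lfloor(n-1)/(4^r+1)\rfloor$ pairs of groups with disjoint spans.

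Apply the claim to these spans. A $4^{-r}$ fraction of the pairs then form a single chain. Convert it to an induced path as above, and discard the first and last pair. The remaining $\Omega(n)-O(1)$ pairs give the required subpaths. ∎
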